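# Approximability of Nonlinear Combinatorial Dynamical Systems: Uniform Guarantees Beyond Submodularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A combinatorial dynamical system is a differential equation whose vector field depends on binary decisions. We ask which nonlinearities allow its payoff to be maximized to within a constant factor. The systems considered are arbitrary nonnegative interconnections of smooth elements from a fixed library, each used over a bounded range. We prove that if the elements have positive partial derivatives and are concave along nonnegative directions, then the submodularity ratio of the payoff is at least a positive constant determined by the library. The greedy algorithm therefore has a guarantee that is independent of the dimension, the interconnection, the gains and the time horizon, although the payoff need not be submodular. Conversely, under standard complexity assumptions, for every nonaffine monotone library no polynomial-time algorithm improves on the greedy guarantee by more than a factor $e/(e-1)$. When no partial derivative vanishes, a test on first and second derivatives decides whether the best ratio is $1$, is $1-1/e$, lies strictly between $0$ and $1-1/e$, or is $0$. The results are applied to infrastructures with complementary inputs.

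## I. Introduction

Interdependent infrastructures often need several inputs at once. A pumping station needs both water and electricity, and more of one raises the value of the other. When an operator upgrades a few components of such a network, the benefits pass through many of these complementary interactions and circulate in feedback loops. The payoff is then not submodular, and the usual analysis of the greedy algorithm does not apply.

Yang, Burden, Rajagopal, Sastry and Tomlin [1] formulated decisions of this kind as the optimization of a *combinatorial dynamical system*. They linearized the payoff and showed that its concavity yields a suboptimality bound, which is evaluated after a solution has been found. They also showed that concavity and submodularity are incomparable, and left conditions for either property in nonlinear systems to future work. Behind these issues lies a basic question: *for which nonlinear dynamics can a constant fraction of the optimum be guaranteed in advance, for every system size and every horizon?*

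We study this question for systems assembled from a fixed library of nonlinear elements, called gates, and nonnegative linear couplings. Our first contribution is a uniform guarantee. Suppose that the gates have positive partial derivatives and are concave along nonnegative directions. Then the submodularity ratio of every payoff is at least $1/p$, where $p$ is computed from the individual gates and their operating ranges. One might expect each layer of complementary gates to cost a constant factor, and this does happen for nonsmooth concave gates. For smooth gates the losses do not accumulate. The reason is an $L^p$ inequality that every gate preserves exactly.

The second contribution is a converse for every nonaffine monotone library. If $\gamma^*$ is the worst submodularity ratio of its networks, then the best polynomial-time ratio lies between $1-e^{-\gamma^*}$ and $\gamma^*$.

The third contribution is a classification of all libraries with nonvanishing partial derivatives. Apart from affine systems, the ratio $1-1/e$ is attainable exactly when all payoffs are submodular. A positive ratio is attainable on a strictly larger class, namely when the gates are increasing and concave along nonnegative directions.

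The greedy guarantee $1-1/e$ for monotone submodular functions is due to Nemhauser, Wolsey and Fisher [2]. Das and Kempe [3] extended it to $1-e^{-\gamma}$ for submodularity ratio $\gamma$. This ratio is now the standard tool for nonsubmodular objectives in control; see the survey [4]. Estimates of it usually involve the conditioning of the whole instance, as in the restricted strong concavity bound of [5].

The closest composition results are the following. Nondecreasing functions with entrywise nonpositive Hessians preserve diminishing returns [6], [7], and increasing concave functions of one variable preserve an approximate form of it [8]. Neither result allows complementary inputs to a gate. Monotone systems [9] with convex vector fields have convex flows [10], which makes continuous control problems tractable. Section VI shows that concavity of the payoff alone gives no constant ratio for binary decisions. To our knowledge, no bound independent of depth and horizon was known for networks of complementary gates.

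For stochastic threshold cascades, local submodularity implies global submodularity [11], and a slight violation at the second active neighbor already rules out constant ratios [12]. In our setting the boundary lies strictly beyond submodularity. The ratio $1-e^{-\gamma}$ is optimal for general set functions given by an oracle [13], whereas our hardness results concern explicit systems over any prescribed library. They use theorems of Feige [14] and Manurangsi [15].

Section II specifies the model. Section III proves the uniform bound, and Section IV derives algorithms from it. Section V gives the converse and the classification. Section VI treats two families of complementary gates. The hardness constructions are in the appendices.

## II. Problem Setting

Vector inequalities are entrywise, $\circ$ is the entrywise product, $\mathbf 1$ is the all-ones vector and $\mathbf 1_i$ is the $i$th unit vector. We identify $\alpha\in\{0,1\}^m$ with the set $\{i:\alpha_i=1\}$.

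A *gate* is a $C^2$ function $g$ on an open box $\mathcal D_g\subseteq\mathbb R^k$, together with an *operating box* $Q_g=\prod_j[a_j,b_j]\subset\mathcal D_g$, where $a_j<b_j$. A *library* $\mathcal G$ is a set of gates, possibly of different arities. A function is *admissible* if it has the form
$$\varphi(x,\alpha)=c_0+a^\top x+b^\top\alpha+\sum_{\nu=1}^{N}c_\nu\, g_\nu(C_\nu x+D_\nu\alpha+z_\nu). \tag{1}$$
Here $g_\nu\in\mathcal G$, the coefficients $a,b,c_\nu,C_\nu,D_\nu$ are nonnegative, and the offsets $c_0,z_\nu$ are arbitrary. We consider the system and payoff
$$\dot x_i=-\lambda_ix_i+\varphi_i(x,\alpha),\quad i=1,\dots,n,\qquad x(0)=\mathbf x, \tag{2}$$
$$J(\alpha)=\int_0^T r(x^\alpha(t),\alpha)\,dt+q(x^\alpha(T)), \tag{3}$$
where $\varphi_i$, $r$ and $q$ are admissible and $\lambda_i\in\mathbb R$. Feedback is allowed, and neither stability nor a bound on the gains is assumed.

**Assumption 1.** For every $\alpha\in\{0,1\}^m$, the solution $x^\alpha$ exists on $[0,T]$. Along it, the argument of every gate in $\varphi_i$, $r$ and $q$ stays in the interior of its operating box.

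A system (2)–(3) satisfying Assumption 1 is called a *network* over $\mathcal G$. For nondecreasing gates, the comparison principle for monotone systems [9] shows that it suffices to check $\alpha=0$ and $\alpha=\mathbf 1$.

### A. Optimization of Networks

Our main problem is
$$\max_{\alpha\in\{0,1\}^m} J(\alpha)\quad\text{subject to}\quad\|\alpha\|_0\le K, \tag{4}$$
where $1\le K\le m$. As in [1], approximation ratios refer to the payoff normalized by $J(0)=0$. We write $J^{\rm OPT}$ for the optimal value.

The *submodularity ratio* [3] of a monotone set function $J$ is the largest $\gamma\in[0,1]$ such that
$$\sum_{i\in U\setminus S}\big(J(S\cup\{i\})-J(S)\big)\ge\gamma\,\big(J(U)-J(S)\big)\quad\text{for all }S\subseteq U. \tag{5}$$
It equals $1$ exactly when $J$ is submodular.

**Definition 1.** A gate is *up-concave* if $d^\top\nabla^2g(z)\,d\le0$ for all $z\in\mathcal D_g$ and all $d\ge0$.

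The term follows [16]. Concave gates are up-concave, and so are gates whose second partial derivatives are all nonpositive.

## III. A Uniform Bound on the Submodularity Ratio

A gate with a positive mixed derivative can lower the submodularity ratio, so (5) is not suitable as an induction hypothesis. We use a stronger property. It measures the shortfall from the value at the larger set in an $L^p$ norm.

### A. The Exponent of a Gate

**Definition 2.** A nondecreasing gate $g$ has *exponent* $p\ge1$ if, for all $z\le z'$ in $Q_g$, there is a probability vector $w$ such that
$$g(z')-g\big(z'-s\circ(z'-z)\big)\le\big(g(z')-g(z)\big)\Big(\sum_jw_js_j^p\Big)^{1/p}\quad\text{for all }s\in[0,1]^k. \tag{6}$$

By the power mean inequality, a gate with exponent $p$ has every larger exponent. In this subsection we write $d=z'-z$ and denote the left side of (6) by $\Delta(s)$. Thus $\Delta(0)=0$ and $\Delta(\mathbf 1)=g(z')-g(z)$. We begin with the classical case.

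**Proposition 1.** *A nondecreasing gate whose second partial derivatives are all nonpositive has exponent $1$.*

*Proof.* All second partial derivatives of $\Delta$ are nonnegative. Raise the coordinates from $0$ to $s$ one at a time. The $j$th increment can only grow if the earlier coordinates are replaced by $1$. By convexity in $s_j$, it is therefore at most $s_jy_j$, where
$$y_j=\Delta(\mathbf 1_1+\dots+\mathbf 1_j)-\Delta(\mathbf 1_1+\dots+\mathbf 1_{j-1})\ge0.$$
Since $\sum_jy_j=\Delta(\mathbf 1)$, we may take $w=y/\Delta(\mathbf 1)$, or any $w$ if $\Delta(\mathbf 1)=0$. ∎

The next inequality is the main step. For $0<\mu\le1$, put $W_j=b_j-a_j$ and $Q_g^\mu=\prod_j[a_j-\mu W_j,\,b_j]$.

**Theorem 1 (Gate Inequality).** *Let $g$ be up-concave with positive partial derivatives. Suppose that $0<\mu\le 1$ and $M>0$ satisfy $Q_g^\mu\subset\mathcal D_g$ and*
$$\nabla^2g(z)+M\operatorname{diag}\big(\partial_jg(z)/W_j\big)\succeq0\qquad\text{for } z\in Q_g^\mu, \tag{7}$$
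$$\partial_jg(z')\le e^M\,\partial_jg(z)\qquad\text{for all } j \text{ and } z\le z'\text{ in }Q_g. \tag{8}$$
*Then $g$ has exponent*
$$p=1+\frac{M}{\ln(1+\mu)}.$$
*Such $\mu$ and $M$ always exist.*

*Proof.* A suitable $\mu$ exists because $\mathcal D_g$ is open. On the compact set $Q_g^\mu$ the first and second derivatives are bounded, and the first derivatives are bounded away from zero. Hence a suitable $M$ exists.

Fix $z\le z'$ in $Q_g$. The case $d=0$ is trivial. Coordinates with $d_j=0$ receive weight zero and are ignored, so assume $d_j>0$ for all $j$. The function $\Delta$ is defined on $[0,1+\mu]^k$. Put
$$y_j=\partial_j\Delta(\mathbf 1)=d_j\,\partial_jg(z)>0,\qquad w_j=y_j\Big/\sum_iy_i .$$
We use three properties of $\Delta$.

1. By up-concavity, $\Delta$ is convex along rays from the origin. Hence $\Delta(\theta u)\le\theta\Delta(u)$ for $0\le\theta\le1$.
2. By (7) and $d_j\le W_j$, we have $\nabla^2\Delta\preceq M\operatorname{diag}(\partial_j\Delta)$.
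3. By (8), we have $\partial_j\Delta\le e^My_j$ on $[0,1]^k$.

We first claim that
$$\Delta(u)\le\Delta(\mathbf 1)+\sum_jy_j\frac{u_j^p-1}{p}\qquad\text{for }u\in[0,1+\mu]^k. \tag{9}$$
In the coordinates $\xi_j=e^{M(u_j-1)}$, which range over a box, the Hessian of $\Delta$ has entries
$$\frac{\partial_{ij}\Delta-M\delta_{ij}\,\partial_j\Delta}{M^2\xi_i\xi_j}.$$
By property 2, $\Delta$ is concave in $\xi$. Its tangent plane at $\xi=\mathbf 1$ gives
$$\Delta(u)\le\Delta(\mathbf 1)+\sum_jy_j\frac{e^{M(u_j-1)}-1}{M}.$$
For $0<v\le1$ we have $(p-1)\ln v\le M\ln v\le M(v-1)$, because $p-1\ge M$. For $1\le v\le1+\mu$, concavity of the logarithm and $\mu\le1$ give $\ln v\ge(v-1)\ln(1+\mu)$, so $(p-1)\ln v\ge M(v-1)$. Thus $v^{p-1}-e^{M(v-1)}$ is nonpositive to the left of $1$ and nonnegative to the right. Its integral from $1$ to $u_j$ is nonnegative in either case, which proves (9).

Now let $s\in[0,1]^k$ be nonzero, and set
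$$\theta=\Big(\sum_jw_js_j^p\Big)^{1/p}\in(0,1],\qquad u=s/\theta,\qquad\bar u_j=\min\{u_j,1+\mu\}.$$
Since $0\le\theta\bar u\le s$, properties 3 and 1 give
$$\Delta(s)\le\Delta(\theta\bar u)+\theta\sum_je^My_j(u_j-\bar u_j)\le\theta\Big[\Delta(\bar u)+\sum_je^My_j(u_j-\bar u_j)\Big].$$
For $v\ge1+\mu$ we have $v^{p-1}\ge e^M$. Therefore $e^M(u_j-\bar u_j)\le(u_j^p-\bar u_j^p)/p$. Applying (9) at $\bar u$, we obtain
$$\Delta(s)\le\theta\Big[\Delta(\mathbf 1)+\sum_jy_j\frac{u_j^p-1}{p}\Big].$$
The last sum vanishes because $\sum_jw_ju_j^p=1$. This is (6). ∎

Condition (7) bounds curvature relative to slope. It is a multivariate form of bounded absolute risk aversion, and the comparison with an exponential is modeled on Pratt's [17].

### B. Propagation Along Trajectories

For a random variable $Y$, write $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$.

**Definition 3.** The class $\mathcal C_p$ consists of the monotone set functions $F$ with the following property. Let $S\subseteq U$, let $\theta\in[0,1]$, and let $V$ be any random set with $S\subseteq V\subseteq U$ and $\Pr[i\notin V]\le\theta^p$ for every $i\in U$. Then
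$$\|F(U)-F(V)\|_p\le\theta\,\big(F(U)-F(S)\big). \tag{10}$$

**Lemma 1.** *The class $\mathcal C_p$ contains the constants and the coordinates $\alpha_i$. It is closed under nonnegative linear combinations and pointwise limits. If $g$ has exponent $p$ and $(F_1,\dots,F_k)$ takes values in $Q_g$, with each $F_j\in\mathcal C_p$, then $g(F_1,\dots,F_k)\in\mathcal C_p$.*

*Proof.* For $F=\alpha_i$ with $i\in U\setminus S$, inequality (10) is the hypothesis on $V$. For the other coordinates and for constants, both sides vanish. Linear combinations are handled by Minkowski's inequality. Limits are immediate because there are finitely many sets.

Let $G=g(F_1,\dots,F_k)$, which is monotone. Put $z_j=F_j(S)$, $z_j'=F_j(U)$ and
$$s_j=\frac{F_j(U)-F_j(V)}{z_j'-z_j}\in[0,1],$$
with $s_j=0$ if the denominator vanishes. Then $\mathbb Es_j^p\le\theta^p$. The vector $w$ in (6) does not depend on $V$, so
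$$\mathbb E\big(G(U)-G(V)\big)^p\le\big(G(U)-G(S)\big)^p\sum_jw_j\,\mathbb Es_j^p\le\theta^p\big(G(U)-G(S)\big)^p. \qquad ∎$$

**Theorem 2 (Uniform Bound).** *Suppose that every gate in $\mathcal G$ has exponent $p$. Then the payoff of every network over $\mathcal G$ belongs to $\mathcal C_p$. In particular, it is monotone and has submodularity ratio at least $1/p$.*

*Proof.* Adjoin the state $\dot x_{n+1}=r(x,\alpha)$ with $x_{n+1}(0)=0$. Consider the Euler scheme with step $h=T/N$:
$$x_i^{(\nu+1)}=(1-h\lambda_i)\,x_i^{(\nu)}+h\,\varphi_i(x^{(\nu)},\alpha).$$
The finitely many exact trajectories lie in a compact part of the open region where all gate arguments are interior, and the vector field is $C^1$ there. Hence, for large $N$, the iterates stay in this region, and they converge uniformly to the exact trajectories.

For large $N$ we also have $1-h\lambda_i\ge0$. By Lemma 1 and induction, each $x_i^{(\nu)}$ belongs to $\mathcal C_p$ as a function of $\alpha$. So does the limit $x_i^\alpha(T)$. One more application of Lemma 1 gives $J=x^\alpha_{n+1}(T)+q(x^\alpha(T))\in\mathcal C_p$.

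To prove (5), let $\ell=|U\setminus S|\ge1$ and let $V=S\cup\{i\}$ with $i$ uniform in $U\setminus S$. We may take $\theta=(1-1/\ell)^{1/p}\le1-1/(p\ell)$. Then
$$J(U)-\mathbb EJ(V)\le\|J(U)-J(V)\|_p\le\Big(1-\frac1{p\ell}\Big)\big(J(U)-J(S)\big).$$
Rearranging gives (5) with $\gamma=1/p$. ∎

**Remark 1.** The same proof applies to coefficients that are piecewise constant in time. Since $\mathcal C_p$ is a closed cone, the bound also holds for averages over finitely many scenarios. It holds for steady-state and long-run average payoffs whenever these limits exist and Assumption 1 holds for all $T$.

### C. Role of the Hypotheses

The first example shows that Theorem 2 covers payoffs that violate diminishing returns by exponentially large factors. The other two show that smoothness and positivity of the derivatives cannot simply be dropped.

**Example 1 (Marginal gains can grow exponentially).** Let $g$ be a two-input gate as in Theorem 1. Suppose that $\partial_1g(0,d)=\kappa\,\partial_1g(0,0)$ with $d>0$ and $\kappa>1$, both points being interior to $Q_g$. Take
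$$\dot x_0=\alpha_1,\qquad\dot x_i=g(\epsilon x_{i-1},d\alpha_2)\quad(1\le i\le n),\qquad x(0)=0,\qquad J=x_n(1).$$
As $\epsilon\to0$, the gain from switching on $\alpha_1$ is asymptotic to $(\epsilon\,\partial_1g(0,d\alpha_2))^n/(n+1)!$. Switching on $\alpha_2$ thus multiplies this gain by a factor tending to $\kappa^n$.

**Example 2 (A kink).** For $0<\epsilon<1/2$, the function $g(z)=(z_1+z_2)/2-\epsilon|z_1-z_2|$ is concave and strictly increasing. Place the decisions at the leaves of a complete binary tree of depth $h$. Let each internal node start at zero and integrate $g$ of its two children. At time $1$ the root equals $1/h!$ if all decisions are on, and $(1/2-\epsilon)^h/h!$ if exactly one is on. The submodularity ratio is at most $(1-2\epsilon)^h$.

**Example 3 (A vanishing derivative).** On $(-2,2)^2$, the function $g(z)=z_2-\frac1{48}\max\{z_2-z_1,0\}^3$ is $C^2$, concave and nondecreasing. The solution of
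$$\dot x=-2x+g(\alpha_1,x)+g(\alpha_2,x),\qquad x(0)=1,$$
is constant if $\alpha=(1,1)$ and tends to zero otherwise. The submodularity ratio of $x(T)$ tends to zero as $T\to\infty$.

## IV. Algorithms

Throughout this section, all gates have exponent $p$. The algorithms are known, and Theorem 2 makes their guarantees uniform over all networks. A *simulation* is one evaluation of $J$.

### A. $l_0$-Norm Constraints

The greedy algorithm starts from $S=\emptyset$ and, $K$ times, adds an index with the largest gain. Its sampled version [18], [19] examines only $\lceil(m/K)\ln(1/\epsilon)\rceil$ independent uniform indices at each step.

**Corollary 1.** *For problem (4), the greedy algorithm achieves the ratio $1-e^{-1/p}$ with at most $mK$ simulations. The sampled version achieves $1-e^{-(1-\epsilon)/p}$ in expectation with at most $m\ln(1/\epsilon)+K$ simulations.*

*Proof.* We follow [3] and [18]. Let $O$ be optimal with $|O|=K$. By (5) with $U=S\cup O$, the average gain of an index of $O$ is at least $(J^{\rm OPT}-J(S))/(pK)$. Each greedy step therefore multiplies the gap by at most $1-1/(pK)$.

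The sample meets $O$ with probability at least $1-\epsilon$, and its first element in $O$ is then uniform on $O$. So each sampled step multiplies the expected gap by at most $1-(1-\epsilon)/(pK)$. ∎

If simulations have additive error $\delta$, the greedy algorithm loses at most a further $2K\delta$. In the cost model of [1], a simulation with $N_T$ time points costs $O(nN_T)$. For fixed $\epsilon$, the sampled algorithm then costs $O(mnN_T)$, the same order as the linearization in [1].

### B. Matroid Constraints

Chen, Feldman and Karbasi [20, Theorem 1.1] proved that the residual random greedy algorithm achieves $(1+1/\gamma)^{-2}$ in expectation under any matroid constraint. Their result applies to nonnegative monotone functions satisfying (5).

**Corollary 2.** *Under any matroid constraint, the ratio $(1+p)^{-2}$ is achieved in expectation with $O(m^2)$ simulations.*

By Remark 1, this covers ON/OFF schedules with a separate cardinality budget in each period. The guarantee concerns the whole schedule and does not depend on the number of periods.

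### C. Packing Constraints

**Corollary 3.** *Under $l$ constraints $\mathbf A\alpha\le\mathbf b$ with $\mathbf A\ge0$ and $\mathbf b>0$, the ratio $(1-2^{-1/p})(1-e^{-1/(pl)})$ is achieved with $O(m^2)$ simulations.*

*Proof.* We adapt the budgeted greedy algorithm of [21]. Let $c_i=\max_j\mathbf A_{ji}/\mathbf b_j$ and discard indices with $c_i>1$. Sets of total cost at most $1$ are feasible, and an optimal set has cost at most $l$.

Start with the indices of cost zero, and repeatedly add an index with the largest gain per unit cost. By (5), that quotient is at least $(J^{\rm OPT}-J(S))/(pl)$. If all indices fit within cost $1$, the result is optimal. Otherwise, let $i$ be the first index whose addition to the current set $S$ raises the cost above $1$. Then
$$J(S\cup\{i\})\ge(1-e^{-1/(pl)})J^{\rm OPT}.$$
Apply (10) between $\emptyset$ and $S\cup\{i\}$, with $V$ equal to $S$ or $\{i\}$ with probability $1/2$ each. The better of these two feasible sets has value at least $(1-2^{-1/p})J(S\cup\{i\})$. ∎

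## V. Classification of Nonlinearities

We now fix a library and ask for the best possible ratio in (4).

**Assumption 2.** The library is finite. Each gate can be evaluated at rational points of its operating box to within $\delta$, in time polynomial in $1/\delta$ and the length of the point.

An instance consists of $K$ and a network with rational data. An algorithm may read the instance, and may obtain $J(\alpha)$ to within $\delta'$ at cost $1/\delta'$. A ratio $\rho\in[0,1]$ is *achievable* if a deterministic algorithm always returns a feasible $\alpha$ with $J(\alpha)\ge\rho J^{\rm OPT}-\delta$, in time polynomial in the input length and $1/\delta$. Let $\rho^*$ be the supremum of the achievable ratios. All our hard instances can be simulated in polynomial time, so access to simulations does not affect the hardness results.

For nondecreasing gates, the Euler scheme shows that all payoffs are monotone. In that case, let $\gamma^*$ be the infimum of their submodularity ratios.

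### A. Realizable Functions and Hardness

A *concave direction* consists of a gate $g$, an interior point $z$ of $Q_g$ and a vector $d\ge0$ with $d^\top\nabla^2g(z)d<0$. A *convex direction* is defined by the opposite inequality. A nonzero quadratic form cannot vanish on the whole nonnegative orthant. Hence a gate that is not affine on $Q_g$ supplies a direction of at least one kind.

Call a function on $\{0,1\}^k$ *realizable* if it is a pointwise limit of unnormalized payoffs of networks over $\mathcal G$.

**Lemma 2.** *Realizable functions are closed under nonnegative linear combinations, addition of constants, and renaming or fixing of variables. If there is a concave direction, they are also closed under the following operations:*

*(i) replacing variables by maxima of sets of variables;*

*(ii) taking the square root of a strictly positive function.*

The proof is in Appendix A. Below, ETH denotes the exponential time hypothesis, which implies $\mathrm P\ne\mathrm{NP}$.

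**Proposition 2.** *Suppose that Assumption 2 holds.*

*(a) Suppose there is a concave direction. Let $F:\{0,1\}^k\to[0,1]$ be realizable, with $F(0)=0$ and $F(\mathbf 1)=1$. Unless $\mathrm P=\mathrm{NP}$,*
$$\rho^*\le\sum_iF(\mathbf 1_i).$$

*(b) Suppose there is a concave direction. Let $g$ be a nondecreasing gate, and let $z\le z+d$ lie in $Q_g$ with $g(z+d)>g(z)$. Define*
$$H(\beta)=\frac{\mathbb E\,g(z+\chi\circ d)-g(z)}{g(z+d)-g(z)},$$
*where $\chi$ has independent Bernoulli$(\beta)$ entries. Unless $\mathrm P=\mathrm{NP}$, we have $\rho^*\le H(1-1/e)$.*

*(c) Suppose there is a convex direction. Then $\alpha_1\alpha_2$ is realizable, and $\rho^*=0$ unless ETH fails.*

The proof is in Appendix B.

**Theorem 3 (Near-Optimality of the Greedy Algorithm).** *Suppose that Assumption 2 and ETH hold. Let all gates be nondecreasing, and let some gate be nonaffine on its operating box. Then*
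$$1-e^{-\gamma^*}\le\rho^*\le\gamma^*.$$
*If there is a concave direction, $\mathrm P\neq\mathrm{NP}$ suffices in place of ETH.*

*Proof.* The lower bound is the argument of Corollary 1 with $\gamma^*$ in place of $1/p$. If there is no concave direction, there is a convex one, and the upper bound follows from Proposition 2(c).

Otherwise, take any network and any $S\subset U$ with $J(U)>J(S)$. By Lemma 2, the function
$$F(V)=\frac{J(S\cup V)-J(S)}{J(U)-J(S)},\qquad V\subseteq U\setminus S,$$
is realizable. Apply Proposition 2(a) and take the infimum over all choices. ∎

Since $\gamma/(1-e^{-\gamma})\le e/(e-1)$ on $(0,1]$, the greedy guarantee is within this factor of the best possible. In particular, if any algorithm achieves a constant ratio for such a library, the greedy algorithm does too.

### B. Conditions on the Derivatives

In the next theorem, derivative conditions refer to the whole domains $\mathcal D_g$. The operating boxes are *large enough* if their interiors contain certain finitely many points, which depend only on the functions in the library.

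**Theorem 4 (Classification).** *Suppose that Assumption 2 and ETH hold and that the operating boxes are large enough.*

1. *If all gates are affine, then $\rho^*=1$.*
2. *Suppose the gates are nondecreasing, not all affine, and have only nonpositive second partial derivatives. Then every payoff is submodular and $\rho^*=1-1/e$.*
3. *Suppose the gates are up-concave with positive first partial derivatives, and some second partial derivative is positive somewhere. Then $0<\gamma^*<1$ and $0<\rho^*<1-1/e$.*
4. *Suppose the gates are not all affine, and some gate fails to be nondecreasing or fails to be up-concave. Then $\alpha_1\alpha_2$ is realizable and $\rho^*=0$.*

*If no first partial derivative of any gate vanishes anywhere, exactly one of these cases occurs. Only the upper bounds on $\rho^*$ use a complexity assumption. For them $\mathrm P\ne\mathrm{NP}$ suffices, except in case 4 when there is no concave direction.*

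*Proof.* In case 1 the payoff is affine in $\alpha$, and sorting its coefficients solves (4), as in [1].

In cases 2 and 3 some gate is nonaffine and up-concave, so there is a concave direction. In case 2, Proposition 1, Theorem 2 and Corollary 1 give submodularity and $\rho^*\ge1-1/e$. For the upper bound, apply Proposition 2(b) with $d$ along one coordinate in which some gate increases. Then $H(\beta)=\beta$.

In case 3, Theorem 1 gives a common finite exponent $p$. Hence $\gamma^*\ge1/p$ and $\rho^*\ge1-e^{-1/p}$. Choose $g$ and $z$ with $\partial_{ij}g(z)>0$. Up-concavity forces $i\ne j$. For small $\tau>0$ and $d=\tau(\mathbf 1_i+\mathbf 1_j)$,
$$\kappa:=\frac{g(z+d)-g(z+\tau\mathbf 1_i)-g(z+\tau\mathbf 1_j)+g(z)}{g(z+d)-g(z)}>0 .$$
The running payoff $g(z+\alpha\circ d)$ shows that $\gamma^*\le1-\kappa$. Moreover,
$$H(\beta)=\beta^2+\beta(1-\beta)(1-\kappa)=\beta-\kappa\beta(1-\beta),$$
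so Proposition 2(b) gives $\rho^*<1-1/e$.

In case 4, a convex direction makes $\alpha_1\alpha_2$ realizable by Proposition 2(c). If there is none, then there is a concave direction, and some gate has $\partial_jg(z)<0$. For small $\tau>0$, a positive multiple of the running payoff $g(z+\tau\alpha_1\mathbf 1_j)$ equals $-\alpha_1$ plus a constant on $\{0,1\}$. By Lemma 2,
$$\alpha_1+\alpha_2-\max\{\alpha_1,\alpha_2\}=\alpha_1\alpha_2$$
is again realizable. If there is a concave direction, Proposition 2(a) with $F=\alpha_1\alpha_2$ now gives $\rho^*=0$. Otherwise Proposition 2(c) does.

Finally, suppose that no first partial derivative vanishes. Outside cases 1 and 4, all gates are up-concave with positive partial derivatives, so case 2 or case 3 holds. The four cases are mutually exclusive. ∎

## VI. Application to Infrastructures with Complementary Inputs

### A. Case I: Multiplicative Dependence

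Let $x_i$ be the service level of component $i$, and let $\alpha$ select upgrades. Consider
$$\dot x_i=-\lambda_ix_i+c_i\prod_j(x_j/\underline x_j)^{a_{ij}}+(B\alpha)_i .$$
Here $c_i,a_{ij},B\ge0$, $\sum_ja_{ij}\le1$, and $\underline x_j>0$ is a reference level. Let $r$ and $q$ be nonnegative linear functions. Suppose that $\underline x_j<x_j^\alpha(t)<R\,\underline x_j$ for all $j$, $\alpha$ and $t$.

After omitting zero powers, the gates are $g(z)=\prod_jz_j^{a_j}$ with operating box $[1,R]^k$. They are concave, and all their mixed derivatives are positive. We have
$$\nabla^2g=\nabla g\,\nabla g^\top/g-\operatorname{diag}(\partial_jg/z_j).$$
Take $\mu=1/(2R-1)$, so that $z_j\ge R/(2R-1)$ on $Q_g^\mu$. Then (7) holds with $M=(R-1)(2R-1)/R$. Condition (8) holds because $\partial_jg(z')/\partial_jg(z)\le R\le e^M$ for $z\le z'$. Since $\ln(1+\mu)\ge1/(2R)$, all these gates have exponent
$$p=1+2(R-1)(2R-1).$$
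For $R=1.2$ this gives $p=1.56$. The greedy algorithm then obtains more than $47\%$ of the optimal improvement, for any number of components, any dependency graph and any horizon.

### B. Case II: Bottlenecks

A component limited by its scarcest input can be modeled by the soft minimum
$$g(z)=-\frac1M\ln\Big(\frac1k\sum_{j=1}^ke^{-Mz_j}\Big),\qquad \mathcal D_g=\mathbb R^k,\quad Q_g=[0,1]^k .$$
This family shows that the dependence on $M$ in Theorem 1 has the right order.

**Proposition 3.** *Fix a rational $M>0$. Unless $\mathrm P=\mathrm{NP}$, for all sufficiently large $k$ the library $\{g\}$ satisfies*
$$\frac{\ln2}{M+2\ln2}\le\rho^*\le\frac1M .$$

*Proof.* The gradient $\pi=\nabla g$ is the probability vector proportional to $(e^{-Mz_j})_j$, and $\nabla^2g=M(\pi\pi^\top-\operatorname{diag}\pi)$. Thus $g$ is concave and (7) holds with $\mu=1$. When $z$ increases within $Q_g$, the numerator of $\pi_j$ does not increase and its denominator falls by a factor of at most $e^M$. This gives (8). Hence $g$ has exponent $p=1+M/\ln2$, and $\rho^*\ge1-e^{-1/p}\ge1/(p+1)$.

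The restriction of $g$ to $\{0,1\}^k$ is realizable, as the limit of the running payoffs $g(\epsilon\mathbf 1+(1-2\epsilon)\alpha)$. Proposition 2(a) gives
$$\rho^*\le-\frac kM\ln\Big(1-\frac{1-e^{-M}}k\Big).$$
The right side tends to $(1-e^{-M})/M<1/M$ as $k\to\infty$. ∎

**Remark 2.** Every soft-minimum network has a payoff that is concave on $[0,1]^m$, because its Euler iterates are compositions of nondecreasing concave functions. Letting $M$ grow shows that concavity of $J$, the hypothesis used in [1], cannot by itself yield a constant ratio unless $\mathrm P=\mathrm{NP}$.

## VII. Conclusion

For nonaffine libraries with nonvanishing partial derivatives, and under the stated complexity assumptions, a constant ratio is achievable on every operating range exactly when the gates are increasing and up-concave. This class is strictly larger than the submodular one. On it, the greedy algorithm has a guarantee independent of network size, gains and horizon, and its worst-case ratio is within a factor $e/(e-1)$ of the best possible.

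Two questions remain open here. We have not found the exact value of $\rho^*$ in case 3 of Theorem 4. For nondecreasing up-concave gates whose derivatives vanish somewhere, Theorem 3 still applies, but we have no derivative test that decides whether $\gamma^*>0$.

## Appendix A. Switches and the Proof of Lemma 2

Any nonzero curvature can be amplified by feedback into a logical operation. We use the conventions $\max\emptyset=0$ and $\min\emptyset=1$.

**Lemma 3 (Switch).** *Suppose there is a concave direction, and let $0<\epsilon<1/2$. There is an integer $T_0=O(\log(m/\epsilon))$ such that each $I\subseteq\{1,\dots,m\}$ admits a scalar system (2), with interior gate arguments, satisfying*
$$x^\alpha(t)\in[-\epsilon,1+\epsilon]\quad(t\ge0),\qquad\big|x^\alpha(t)-\max_{i\in I}\alpha_i\big|\le\epsilon\quad(t\ge T_0).$$
*With a convex direction, the same holds with $\min$ in place of $\max$.*

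*Suppose also that Assumption 2 holds and that these properties are required only for $t\le T_0$. Then a system with rational data can be constructed in time polynomial in $m/\epsilon$. It can be simulated to within $\delta$ in time polynomial in $m/\epsilon$ and $1/\delta$.*

*Proof.* We may take $\epsilon$ rational. By perturbing $(z,d)$ and shrinking $d$, we may also assume the following: $z$ and $d$ are rational; $z+\xi d$ is interior for $\xi\in[-1,2]$; and $\sigma(\xi)=g(z+\xi d)$ satisfies $\sigma''\le-2c$ on $[-1,2]$ for a rational $c>0$. Put
$$\psi(\xi)=\sigma(\xi)-(1-\xi)\sigma(0)-\xi\sigma(1).$$
The interpolation error formula gives $\psi(\xi)=\frac12\sigma''(\zeta)\,\xi(\xi-1)$ for some $\zeta\in[-1,2]$. Thus $\psi(\xi)\ge c\,\xi(1-\xi)$ on $[0,1]$ and $\psi(\xi)\le-c\,\xi(\xi-1)$ on $[1,2]$.

With $\eta=c\epsilon/(2m)$, consider
$$\dot x=\psi(x)+\eta\sum_{i\in I}\alpha_i,\qquad x(0)=0.$$
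This has the form (2). If the sum is zero, then $x\equiv0$. Otherwise $x$ increases to $1$ within time
$$\int_0^1\frac{d\xi}{c\,\xi(1-\xi)+\eta}\le\frac4c\ln\Big(1+\frac m{2\epsilon}\Big).$$
It then stays in $[1,1+\epsilon/2]$, because the vector field points inward at both ends. Take $T_0$ to be an integer upper bound on this time.

For a convex direction, use $\dot x=\psi(x)-\eta\sum_{i\in I}(1-\alpha_i)$ with $x(0)=1$. The preceding argument applies to $1-x$.

To obtain rational data, approximate $\sigma(0)$ and $\sigma(1)$ to within $\kappa$. This changes the vector field by at most $3\kappa$ on $[-1,2]$. Let $L$ be the Lipschitz constant of $\psi$ there. By Grönwall's inequality, the trajectory changes by at most $3\kappa T_0e^{LT_0}$ on $[0,T_0]$. Since $e^{LT_0}$ is polynomial in $m/\epsilon$, an inverse polynomial $\kappa$ makes this at most $\epsilon/2$. The same estimate gives the stated cost for Euler's method. ∎

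*Proof of Lemma 2.* Rescaling time preserves the form (2)–(3), so take $T=1$. Networks can be placed side by side and their payoffs combined with nonnegative weights. Constants and fixed variables are absorbed into the offsets in (1). This proves the first assertion. For (i) and (ii), it suffices by a limiting argument to treat the payoff of an actual network.

(i) Build a switch for each required maximum and multiply its vector field by $T_0/\epsilon$. Its state always lies in $[-\epsilon,1+\epsilon]$, and it is within $\epsilon$ of that maximum for $t\ge\epsilon$. Substitute these states for the corresponding decision variables. Admissibility is preserved because those variables have nonnegative coefficients.

By convexity of the boxes, the gate arguments at $\mathbf x$ are interior for all decision vectors with entries in $[0,1]$. For small $\epsilon$ they therefore remain interior during $[0,\epsilon]$, and the original states move by $O(\epsilon)$ in that time. Afterwards the inputs have error at most $\epsilon$. By continuous dependence, the trajectories converge uniformly to the intended ones as $\epsilon\to0$. Hence Assumption 1 holds for small $\epsilon$, and the payoffs converge.

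(ii) Let a network have payoff $G>0$. Adjoin $\dot x_{n+1}=r$ with $x_{n+1}(0)=0$, and put $y(t)=x_{n+1}(t)+q(x(t))$. This is an admissible function of the state, it is $C^1$ in time, and $y(1)=G(\alpha)$. Subtracting a constant $C$ from $r$ and adding it to $q$ adds $C(1-t)$ to $y$. For large $C$, we may thus assume $y(t)\ge y(1)>0$ for all $t$ and $\alpha$.

With $\sigma$ as in Lemma 3, define
$$\psi_\eta(\xi)=\frac{\sigma(\eta\xi)-\sigma(0)-\sigma'(0)\,\eta\xi}{\frac12|\sigma''(0)|\,\eta^2}.$$
Add the state
$$\dot\xi=\Lambda\big(y+\psi_\eta(\xi)\big),\qquad\xi(0)=\sqrt{y(0)},$$
and use $\xi(1)$ as the new payoff. The equation has the form (2), and its initial value does not depend on $\alpha$.

As $\eta\to0$, we have $\psi_\eta(\xi)\to-\xi^2$ uniformly on bounded sets. For fixed $\Lambda>0$, the solution therefore converges to the positive bounded solution of $\dot\xi=\Lambda(y-\xi^2)$, and the new gate argument is interior for small $\eta$. In the limit equation, $E=\xi-\sqrt y$ satisfies
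$$\dot E=-\Lambda(\xi+\sqrt y)\,E-\tfrac{d}{dt}\sqrt y,\qquad E(0)=0.$$
Hence $E(1)=O(1/\Lambda)$. Letting $\Lambda\to\infty$ realizes $\sqrt G$. ∎

## Appendix B. Proof of Proposition 2

We use three published results.

**(F1)** Feige's $k$-prover system [14, Section 2.3]. For every $k\ge2$ and $\tau>0$, there are finite sets $\Sigma,\Sigma'$ for which the following problem is NP-hard. The input consists of disjoint vertex sets $X_1,\dots,X_k$ of equal size $N$, a list of tuples $v\in X_1\times\dots\times X_k$, and maps $\pi_{v,i}:\Sigma\to\Sigma'$. For a uniformly chosen tuple, each $v_i$ is uniform on $X_i$. A labeling $\omega$ of the vertices by $\Sigma$ gives each tuple the $k$ values $\pi_{v,i}(\omega(v_i))$. The task is to distinguish two cases.

- YES: some labeling makes all $k$ values equal on every tuple.
- NO: under every labeling, at most a fraction $\tau$ of the tuples have two equal values.

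**(F2)** Maximum coverage [14, proof of Theorem 5.3]. For every $\tau>0$, it is NP-hard to distinguish set systems in which some $K$ sets cover all points from those in which any $K$ sets cover at most a fraction $1-1/e+\tau$.

**(F3)** Densest subgraph [15]. Under ETH, no polynomial-time algorithm, given a graph and $K$, always finds $K$ vertices inducing a fixed positive fraction of the maximum possible number of edges.

### A. Proof of (a)

Put $\gamma=\sum_iF(\mathbf 1_i)$. By adding a dummy variable if necessary and averaging over permutations, assume that $k\ge2$ and $F(\mathbf 1_i)=\gamma/k$ for all $i$. For $b>0$, let
$$\phi(u)=2\sqrt b\,\big(\sqrt{b+u}-\sqrt b\big).$$
This function is increasing and satisfies $\phi(u)\le\min\{u,2\sqrt{bu}\}$ for $u\ge0$. Also $\phi(1)\to1$ as $b\to\infty$.

Given an instance of (F1), create one decision for each vertex–label pair and set $K=kN$. For a selected set $S$, a tuple $v$ and $a\in\Sigma'$, define
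$$V_{v,a}(S)=\{i:\ (v_i,s)\in S\text{ for some }s\text{ with }\pi_{v,i}(s)=a\},$$
$$G_v(S)=\sum_{a\in\Sigma'}F\big(V_{v,a}(S)\big),\qquad\Phi(S)=\mathbb E_v\,\phi\big(G_v(S)\big).$$

By Lemma 2, each $\phi(G_v)$ is realizable. It depends on $k|\Sigma|$ variables, and only a bounded number of such functions occur. Given $\epsilon>0$, fix for each of them a network with $T=1$ that approximates it to within $\epsilon$. Its data can be taken rational, because Assumption 1 is an open condition and payoffs depend continuously on the data. Placing copies side by side gives, in polynomial time, a network whose payoff is within $\epsilon$ of $\Phi$. It consists of copies of finitely many fixed systems, so it can be simulated in polynomial time. Note that $\Phi(\emptyset)=0$.

In the YES case, selecting the labeling gives $G_v\ge1$ for all $v$. Hence $\Phi\ge\phi(1)$.

In the NO case we use the list-decoding argument of [14]. Let $|S|\le K$, and let $\ell_v$ count the selected pairs at the vertices of $v$. Then $\mathbb E\ell_v\le k$ and $G_v\le\ell_v$. Fix an integer $L$ and split the tuples into three groups.

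1. If $\ell_v>L$, then $\phi(G_v)\le2\ell_v\sqrt{b/L}$. These tuples contribute at most $2k\sqrt{b/L}$ to $\Phi$.
2. Suppose $\ell_v\le L$ and $|V_{v,a}|\ge2$ for some $a$. Give each vertex an independent uniform label among its selected ones, or any label if it has none. The tuple then has two equal values with probability at least $L^{-2}$. Such tuples thus form a fraction of at most $L^2\tau$ and contribute at most $L^3\tau$.
3. For the remaining tuples, every $V_{v,a}$ has at most one element, so $G_v\le\gamma\ell_v/k$. They contribute at most $\gamma$.

Consequently,
$$\Phi(S)\le\gamma+2k\sqrt{b/L}+L^3\tau. \tag{11}$$

Suppose that some $\rho>\gamma$ is achievable. Choose $b$ with $\rho\,\phi(1)>\gamma$. Then choose $L$, and afterwards $\tau$, so that the right side of (11) is less than $\rho\,\phi(1)$. For sufficiently small constants $\epsilon$ and $\delta$, the value of the returned solution distinguishes YES from NO instances. Thus $\mathrm P=\mathrm{NP}$. ∎

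### B. Proof of (b)

By continuity, assume that $z$ and $z+d$ are rational interior points. Given a set system on $N$ points, create one decision per set. For each point $a$, let $x_a$ be a switch for the maximum of the decisions whose sets contain $a$. Use the horizon $T_0$, $r=0$ and
$$q(x)=N^{-k}\sum_{a_1,\dots,a_k}g\big(z+(x_{a_1},\dots,x_{a_k})\circ d\big),$$
where $k$ is the arity of $g$ and the sum includes repeated indices. For a small constant $\epsilon$, Assumption 1 holds. The network can be built and simulated in polynomial time.

If $\alpha$ covers a fraction $\beta$ of the points, the normalized payoff is
$$J(\alpha)=\big(g(z+d)-g(z)\big)H(\beta)+O(\epsilon).$$
The function $H$ is continuous and nondecreasing, with $H(1)=1$. Suppose that some $\rho>H(1-1/e)$ is achievable, and choose $\tau$ with $H(1-1/e+\tau)<\rho$. For small $\epsilon$ and $\delta$, the algorithm covers more than a fraction $1-1/e+\tau$ whenever $K$ sets cover all points. By (F2), $\mathrm P=\mathrm{NP}$. ∎

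### C. Proof of (c)

Lemma 3 shows that $\min\{\alpha_1,\alpha_2\}=\alpha_1\alpha_2$ is realizable. Given a graph on $m$ vertices, build this switch for each edge with $\epsilon=m^{-3}$. Let $r=0$ and let $q$ be the sum of the switch states. The network can be built and simulated in polynomial time, and $J(S)$ is within $O(1/m)$ of the number of edges induced by $S$.

We may assume that the optimum induces at least one edge. An achievable ratio $\rho>0$, used with $\delta=1/m$, then gives at least a fraction $\rho/2$ of the optimal number of edges for all large $m$. By (F3), ETH fails. ∎
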